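# The exact worst-case effect of implicit Hessian damping on a slowly damped Tikhonov-regularized primal-dual system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Li and Xiao recently added implicit Hessian damping, with coefficient $\Gamma(t)$, to a primal-dual system with viscous damping $\alpha/t^q$ and Tikhonov coefficient $\epsilon(t)$. Their rates do not depend on $\Gamma$. We determine the effect of $\Gamma$ in the worst case over linearly constrained convex $C^1$ problems in Hilbert spaces that have a saddle point. The coefficients are assumed power-like, with $\alpha>1$, $0<q<1$, $t^{1+q}\epsilon\to\infty$ and $\Gamma^2(t^{-2q}+\epsilon)\to0$. We prove that all trajectories, from all initial times, converge strongly if and only if $t^{2q-1}\sqrt\epsilon/(1+t^q\epsilon\Gamma)\to0$. For $\epsilon=t^{-p}$ with $0<p<1+q$ and constant $\Gamma>0$, this fails exactly when $2-2q\le p\le4q-2$. In the convergent range we give matching upper and lower bounds for the velocity and for the distance to the regularization path. We also find the worst-case decay of the regularized stationarity residual there. Without Hessian damping it can be arbitrarily slow.

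## 1. Introduction

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, and consider
$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad Ax=b.\tag{1.1}$$
Throughout, $f$ is convex and $C^1$, $A:\mathcal X\to\mathcal Y$ is bounded and linear, and $\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle$ has a saddle point. The saddle point of least norm is $y^*=(x^*,\lambda^*)$.

Given $\alpha>1$, $0<q<1$ and coefficients $\beta,\epsilon,\Gamma$, put
$$\delta=\epsilon/\beta,\qquad z=x+\Gamma\dot x,\qquad G=\nabla f(z)+A^*\lambda+\delta z .$$
We study the system
$$\ddot x+\frac{\alpha}{t^q}\dot x+\beta G=0,\qquad
\dot\lambda=t^q\beta\,\big(A(z+t^q\dot z)-b-\delta\lambda\big).\tag{1.2}$$
A *solution* is a pair $y=(x,\lambda)\in C^2\times C^1$ satisfying (1.2) on some half-line $[t_0,\infty)$. We write $y_t=(x_t,\lambda_t)$ for the saddle point of $\mathcal L+\frac{\delta(t)}2(\|x\|^2-\|\lambda\|^2)$.

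### 1.1 Related works

Systems of second order in $x$ and first order in $\lambda$ go back to He, Hu and Fang [5]. Zhu, Hu and Fang [14] treated slow damping with regularization of both variables and $\Gamma=0$. They found sufficient conditions for strong convergence. Implicit Hessian damping was studied for unconstrained problems by Alecsa, László and Pinţa [1]. Upper bounds for primal-dual systems with implicit or explicit Hessian damping appear in [7, 10, 11].

Ma, Li and Xiao [8] introduced (1.2) with
$$\Gamma=r_0+rt^{-q},\qquad\text{where } r_0>0,\ \text{ or } r_0=0\le r.\tag{1.3}$$
Their dual equation agrees with the one above, because the primal equation gives
$$z+t^q\dot z=x+t^q\dot x-t^q\big[\beta\Gamma G+\big((\alpha-1)t^{-q}\Gamma-\dot\Gamma\big)\dot x\big].$$
They prove strong convergence and several rates under sufficient conditions, and they observe numerically that $\Gamma>0$ reduces oscillations. Their conditions and rates are the same for all choices in (1.3). They give no pointwise rate for $G$.

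Li and Xiao [6] obtain a sharp pointwise stationarity rate for a different system, which has damping $\alpha/t$, a Hessian coefficient proportional to $t$, and locally Lipschitz gradients. We know of no published bounds for (1.2) that identify the role of $\Gamma$.

### 1.2 Main contributions

Call an eventually positive $C^3$ function $\phi$ *regular* if $\phi^{(i)}=O(\phi/t^i)$ for $i=1,2,3$. We assume the following throughout.

**(H)** The functions $\beta,\epsilon$ are regular, $\Gamma$ is regular or identically zero, and as $t\to\infty$,
$$\beta\to\infty,\quad\epsilon\to0,\quad\liminf(-t\dot\delta/\delta)>0,\quad t^{1+q}\epsilon\to\infty,\quad\Gamma^2(t^{-2q}+\epsilon)\to0 .$$

This covers $\beta=t^s$ and $\epsilon=t^{-p}$ with $s>0$ and $0<p<1+q$, together with every $\Gamma$ in (1.3). Define
$$D=1+t^q\epsilon\Gamma,\qquad
\mathcal S=\frac1t\sqrt{\frac{1+t^{2q}\epsilon}{D}},\qquad
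\mathcal R=\frac1{t^{1+q}\epsilon}+\frac{t^{2q-1}\sqrt\epsilon}{D}.$$
Under (H), Theorems 3.2 and 4.1 give three results.

**(a) Exact rates.** Every solution satisfies $\|\dot x\|=O(\mathcal S)$ and $\|y-y_t\|=O(\mathcal R)$. If $\mathcal R\to0$, neither $O$ can be replaced by $o$. For power coefficients and (1.3), the rates are as follows.

| Range | $\mathcal S$ | $\mathcal R$ |
|---|---|---|
| $2q\le p<1+q$ | $t^{-1}$ | $t^{p-q-1}$ |
| $p<2q$, with $r_0=0$ or $p\ge q$ | $t^{q-1-p/2}$ | $t^{2q-1-p/2}$ |
| $p<q$ and $r_0>0$ | $t^{q/2-1}$ | $t^{q-1+p/2}$ |

Hessian damping improves these two rates only in the last row. For the parameters $q=s=0.2$, $p=0.3$ tested in [8], the bounds proved there are no better than $t^{-0.3}$ and $t^{-0.1}$. The exact rates are $t^{-0.95}$ and $t^{-0.75}$.

**(b) Stationarity.** If $\Gamma\not\equiv0$, then $\|G\|=O(\mathcal S/(\beta\Gamma))$, with no condition on the modulus of continuity of $\nabla f$. This bound is sharp whenever both it and $\mathcal R$ tend to zero. If $\Gamma\equiv0$ and $\mathcal R\to0$, no decay rate for $G$ holds for all problems.

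**(c) Strong convergence.** All solutions of all problems converge strongly to $y^*$ if and only if $\mathcal R\to0$. For power coefficients and $r_0>0$, this fails exactly when
$$2-2q\le p\le4q-2 .$$
For $q\ge2/3$, the admissible exponents $p$ therefore form two separate intervals.

Our examples start at a sufficiently large time. Most are infinite-dimensional, and their gradients need not be Lipschitz.

The upper bounds use averages of past tangent planes of $f$, an idea found in estimate sequences [9] and in the multipliers of Zames and Falb [13]. For the lower bounds we prescribe a trajectory and then interpolate a convex function, as in performance estimation [12] and in the heavy-ball cycles of [4].

### 1.3 Organization

Section 2 contains a change of time and four lemmas. Section 3 proves the upper bounds, and Section 4 constructs the matching examples.

## 2. Preliminary results

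Let $\sigma=t^{1-q}/(1-q)$, and let a prime denote $d/d\sigma=t^q\,d/dt$. Set
$$V=t^{q-1},\quad a=\alpha-qV,\quad\kappa=t^{2q}\beta,\quad e=t^{2q}\epsilon,\quad\gamma=t^{-q}\Gamma .$$
Then $z=x+\gamma x'$, and with $g=\nabla f(z)$ the system becomes
$$x''+ax'+\kappa(g+A^*\lambda)+ez=0,\qquad\lambda'+e\lambda=\kappa\big(A(z+z')-b\big).\tag{2.1}$$
We also use
$$e_1=\frac e{1+e},\quad k=\frac{\kappa'}\kappa,\quad\nu=-\frac{\delta'}\delta,\quad j=1+\gamma'-a\gamma,\quad W=\frac{V^2(1+e)}{D}.$$
Thus $D=1+\gamma e$, $\mathcal S=t^{-q}\sqrt W$ and $\mathcal R=V/e+V\sqrt e/D$.

Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. The $i$th $\sigma$-derivative of a regular function $\phi$ is $O(V^i\phi)$ for $i\le3$. By (H),
$$\nu\asymp V=o(e_1),\qquad\gamma^2(1+e)\to0,\qquad\gamma D\to0,\qquad D^2\le C(1+e),\qquad V\le C\mathcal R.\tag{2.2}$$

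Write $Y=(z,\lambda)$, $F=\kappa G=-x''-ax'$ and $m=e\lambda-\kappa(Az-b)$. Equation (2.1) gives
$$z'=jx'-\gamma F,\qquad\kappa Az'=\lambda'+m,\qquad m'=(e-1)\lambda'-(1-k)m-\nu e\lambda.\tag{2.3}$$

**Lemma 2.1** ([8, Lemma 2.1]). *The path $y_t$ is locally Lipschitz and converges strongly to $y^*$. Moreover, $\|y_t\|\le\|y^*\|$, and $\|\dot y_t\|\le|\dot\delta/\delta|\,\|y^*\|$ almost everywhere.*

The next lemma is a variant of the energy estimate in [8], with a fixed center. Let $y^\dagger=(x^\dagger,\lambda^\dagger)$ be any saddle point, and put
$$\Delta=\mathcal L(z,\lambda^\dagger)-\mathcal L(x^\dagger,\lambda^\dagger),\qquad
E_0=\tfrac{j+\gamma}2\|x'\|^2+\langle x',x-x^\dagger\rangle+\tfrac a2\|x-x^\dagger\|^2,$$
$$E=\kappa\Delta+\tfrac e2\|z\|^2+\tfrac12\|\lambda-\lambda^\dagger\|^2+E_0,\qquad\mathcal E=E/(1+e).$$

**Lemma 2.2.** *For large $\sigma$ we have $\mathcal E\ge0$ and*
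$$\mathcal E'\le e_1\big(-c\,\mathcal E-\tfrac14\|Y\|^2+\tfrac12\|y^\dagger\|^2\big),\qquad
\sup_{\tau\ge\sigma}\|z(\tau)\|^2\le C\big(\mathcal E(\sigma)+\|y^\dagger\|^2\big).$$
*The constants and the threshold for $\sigma$ depend only on the coefficients of the system.*

*Proof.* Since $a(j+\gamma)\to\alpha>1$, we have $E_0\asymp\|x'\|^2+\|x-x^\dagger\|^2$. The identity $z+z'=x+(j+\gamma)x'-\gamma F$ gives
$$\langle F,z+z'-x^\dagger\rangle=-E_0'-\big(a(j+\gamma)-1\big)\|x'\|^2-\gamma\|F\|^2+O(V)E_0 .$$
By convexity and the dual equation, the left side is at least
$$\kappa(\Delta+\Delta')+\langle\lambda-\lambda^\dagger,\lambda'\rangle+e\langle z,z'\rangle+e\langle Y,Y-y^\dagger\rangle .$$
Hence
$$E'\le CVE-\kappa\Delta-c\|x'\|^2-\tfrac e2\big(\|Y\|^2+\|Y-y^\dagger\|^2-\|y^\dagger\|^2\big).$$
The first assertion follows from $\|x-x^\dagger\|\le\|z-x^\dagger\|+\gamma\|x'\|$ and $V=o(e_1)$. It implies the second, because $\|z\|^2\le C(\mathcal E+\|x^\dagger\|^2)$. ∎

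The following classical argument (see [3]) avoids differentiating $\nabla f$.

**Lemma 2.3.** *Suppose $z'=\phi\,(K-\nabla f(z))$, where $\phi>0$ and $K$ are $C^1$. Then, in the sense of measures,*
$$\tfrac12(\|z'\|^2)'\le\phi\langle K',z'\rangle+(\phi'/\phi)\|z'\|^2 .$$

*Proof.* A change of time reduces the claim to $\phi=1$. Monotonicity of $\nabla f$ then gives
$$\tfrac12\big(\|z(\cdot+h)-z\|^2\big)'\le\langle K(\cdot+h)-K,\ z(\cdot+h)-z\rangle .$$
Integrate, divide by $h^2$, and let $h\to0$. ∎

**Lemma 2.4** (Azagra and Mudarra [2]). *Let $\mathcal K$ be a compact subset of a Hilbert space $\mathcal X$, and let $\phi:\mathcal K\to\mathbb R$ and $g:\mathcal K\to\mathcal X$ be continuous. Suppose that*
$$\phi(u)\ge\phi(v)+\langle g(v),u-v\rangle\qquad(u,v\in\mathcal K),$$
*with equality only if $g(u)=g(v)$. Then some convex $f\in C^1(\mathcal X)$ satisfies $f=\phi$ and $\nabla f=g$ on $\mathcal K$.*

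## 3. Convergence analysis

We compare the trajectory with its own recent past, over a time span that shrinks as the Hessian damping grows. Fix $\theta\in(0,1]$ and put $d=1+\theta\gamma e$. For a function $\phi$ of time, define $\tilde\phi$ by
$$\tilde\phi'=d(\phi-\tilde\phi),$$
with $\tilde\phi=\phi$ at some large starting time. Then $\tilde\phi$ is a weighted average of past values of $\phi$.

Averaging the tangent planes $l=f(z)+\langle g,\cdot-z\rangle$ gives an affine minorant $\tilde l$ of $f$ with slope $\tilde g$. Define
$$B=\kappa\big(f(z)-\tilde l(z)\big)\ge0,\qquad\mu=\lambda-\tilde\lambda,\qquad\eta=z-\widetilde{\delta z}/\delta,\qquad R=m-(e-1)\mu,$$
and define $w$ by $\kappa\tilde G=-d\big(x'+(\alpha-1)w\big)$. Our Lyapunov function is
$$H=B+H_1+H_2+H_3+\tfrac14H_4+\theta H_5,$$
where
$$H_1=\tfrac12\|x'\|^2+\tfrac{\alpha-1}2\|w\|^2,\qquad H_2=\tfrac e2\|\eta\|^2,\qquad H_3=\tfrac12\|\mu\|^2+\frac{\|R\|^2}{2de},$$
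$$H_4=\tfrac12\|z'\|^2-\tfrac{j(1+\gamma')}2\|x'\|^2+\frac{\gamma\|m\|^2}{2(1+e)},\qquad H_5=-e_1\langle\eta,w\rangle .$$

**Theorem 3.1.** *Assume (H). If $\theta$ is small enough, then for large $\sigma$,*
$$H\asymp B+\|x'\|^2+\|z'\|^2+\|w\|^2+e\|\eta\|^2+\|\mu\|^2+\frac{\|R\|^2}{de}+\frac{\gamma\|m\|^2}{1+e},\tag{3.1}$$
*and, in the sense of measures,*
$$H'\le e_1\big(-cH+CW\|Y\|^2\big).\tag{3.2}$$

*Proof.* Relation (3.1) follows from $j(1+\gamma')\to1$ and $|H_5|\le e\|\eta\|^2+\|w\|^2$.

Until the last step, constants are independent of $\theta$. We write $\mathrm{Err}$ for any term bounded by
$$CV\big(\|x'\|^2+\|z'\|^2+\|w\|^2\big)+C\,eV^2\|Y\|^2/d .$$
Differentiation gives $B'=(k-d)B+\kappa\langle g-\tilde g,z'\rangle$, that is,
$$B'=(k-d)B+\langle F-\kappa\tilde G,z'\rangle-e\langle\eta,z'\rangle-\langle\mu,\kappa Az'\rangle.\tag{3.3}$$
Steps 1–3 treat the three inner products in turn.

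*Step 1.* Put $U=d(\alpha-1)(x'-w)-(\alpha d-a)x'$. The definition of $w$ gives
$$F-\kappa\tilde G=-x''-U,\qquad(\alpha-1)w'=U+O(V)(\|x'\|+\|w\|).$$
Since $z'=x'+\gamma x''+\gamma'x'$,
$$H_1'+\langle F-\kappa\tilde G,z'\rangle=-\langle U,x'-w\rangle-\langle x''+U,\gamma x''+\gamma'x'\rangle+\mathrm{Err}.$$
Here $\alpha d-a=\alpha(d-1)+qV$ and $\gamma d\to0$. Young's inequality therefore yields
$$H_1'+\langle F-\kappa\tilde G,z'\rangle\le-\tfrac\gamma2\|x''\|^2-cd\|x'-w\|^2+C(d-1)\|x'\|^2+\mathrm{Err}.\tag{3.4}$$

*Step 2.* We have $\eta'=z'-d\eta-\nu(z-\eta)$, so
$$H_2'-e\langle\eta,z'\rangle\le-\tfrac12ed\|\eta\|^2+\mathrm{Err}.\tag{3.5}$$

*Step 3.* From (2.3) and $\mu'=\lambda'-d\mu$ we obtain
$$\kappa Az'=\mu'+(e+d-1)\mu+R,$$
$$R'=-(1-k)R+(d-1)(e-1)\mu+(\nu e-k)\mu-\nu e\lambda .$$
The principal part of $H_3'-\langle\mu,\kappa Az'\rangle$ is thus
$$-(e+d-1)\|\mu\|^2-\frac{e+d-1}{de}\langle\mu,R\rangle-\frac{\|R\|^2}{de}.$$
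Since $(e+d-1)/(de)=(1+\theta\gamma)/d\le2$, this is at most $-c\big(e\|\mu\|^2+\|R\|^2/(de)\big)$. The other terms quadratic in $(\mu,R)$ are smaller by a factor $O(V/e_1)$. Applying Young's inequality to the remaining term $-\nu\langle R,\lambda\rangle/d$ gives
$$H_3'-\langle\mu,\kappa Az'\rangle\le-c\Big(e\|\mu\|^2+\frac{\|R\|^2}{de}\Big)+\mathrm{Err}.\tag{3.6}$$

*Step 4.* If $\gamma\equiv0$, then $H_4=0$. Otherwise apply Lemma 2.3 with $\phi=\gamma\kappa$ and $K=jx'/(\gamma\kappa)-A^*\lambda-\delta z$. This gives
$$\tfrac12(\|z'\|^2)'\le j\langle x'',z'\rangle-\gamma\langle\lambda',\lambda'+m\rangle-\gamma e\langle z'-\nu z,z'\rangle+\mathrm{Err}.$$
By (2.3),
$$\frac{\langle m,m'\rangle}{1+e}-\langle\lambda',\lambda'+m\rangle
=-\Big\|\lambda'+\frac m{1+e}\Big\|^2-\frac{e_1-k}{1+e}\|m\|^2-\nu e_1\langle m,\lambda\rangle .$$
Using $\gamma\le1/d$ and Young's inequality, we find
$$H_4'\le j\gamma\|x''\|^2-\tfrac12\gamma e\|z'\|^2-c\,e_1\frac{\gamma\|m\|^2}{1+e}+\mathrm{Err}.\tag{3.7}$$

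*Step 5.* Insert $z'=w+(x'-w)+\gamma x''+\gamma'x'$ in the formula for $\eta'$. Since $\|w'\|\le Cd(\|w\|+\|x'-w\|)$ and $e_1d\le e$,
$$H_5'\le-\tfrac12e_1\|w\|^2+C\big(\|x'-w\|^2+\gamma\|x''\|^2+ed\|\eta\|^2\big)+\mathrm{Err}.\tag{3.8}$$

*Step 6.* Let
$$\mathcal D=dB+d\|x'-w\|^2+\gamma\|x''\|^2+\gamma e\|z'\|^2+ed\|\eta\|^2+e\|\mu\|^2+\frac{\|R\|^2}{de}+e_1\frac{\gamma\|m\|^2}{1+e}.$$
Because $\gamma^2e\to0$,
$$(d-1)\|x'\|^2\le C\theta\gamma e\big(\|z'\|^2+\gamma^2\|x''\|^2\big)\le C\theta\mathcal D .$$
Adding (3.3)–(3.8) with the weights in $H$ gives
$$H'\le-(c-C\theta)\mathcal D-\tfrac\theta2e_1\|w\|^2+\mathrm{Err}.$$
Now fix $\theta$ small. Then $d\asymp D$, $eV^2/d\asymp e_1W$ and $\mathcal D+e_1\|w\|^2\ge ce_1H$. Since $V=o(e_1)$, inequality (3.2) follows. ∎

**Theorem 3.2.** *Assume (H). Every solution of (1.2) satisfies*
$$\|\dot x\|=O(\mathcal S),\qquad\|y-y_t\|=O(\mathcal R),\qquad\beta\Gamma\|G\|=O(\mathcal S).$$
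*Moreover, $x(t)$ and $z(t)$ converge strongly to $x^*$, and*
$$Az-b=\delta\big(\lambda^*+o(1)\big),\qquad f(z)-f(x^*)=-\delta\big(\|\lambda^*\|^2+o(1)\big).$$

*Proof.* Since $W'/W=O(V)$, Theorem 3.1 gives $(H/W)'\le e_1(-cH/W+C\|Y\|^2)$. By Lemma 2.2, for a large constant $C_1$ the function $\mathcal H=H/W+C_1\mathcal E$ satisfies
$$\mathcal H'\le e_1(-c\mathcal H+C\|y^*\|^2).$$
Hence $H=O(W)$. The bounds on $\dot x$ and $G$ follow from (3.1) and $\gamma\kappa G=jx'-z'$.

Put $\varrho=V/e_1$, which tends to zero. Since $\sqrt{D(1+e)W}=e\varrho$, relation (3.1) gives $B=O(e\varrho^2)$ and
$$\tilde g+A^*\tilde\lambda+\delta z=\tilde G+\delta\eta=O(\delta\varrho),\qquad
b-Az+\delta\tilde\lambda=\frac{R-\mu}\kappa=O(\delta\varrho).\tag{3.9}$$
From $\tilde l\le f$ and convexity we also have $\langle\tilde g-\nabla f(x_t),z-x_t\rangle\ge-B/\kappa$. Subtract the optimality conditions for $y_t$ from (3.9), and take the inner product with $(z,\tilde\lambda)-y_t$. The terms containing $A$ cancel, leaving
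$$\|(z,\tilde\lambda)-y_t\|^2\le C\varrho^2+C\varrho\,\|(z,\tilde\lambda)-y_t\| .$$
So $(z,\tilde\lambda)=y_t+O(\varrho)\to y^*$. In addition, $\|x-z\|=O(\gamma\sqrt W)=o(V)$.

We claim that $\|\mu\|^2=O(W/D)$. Where $\gamma e\le1$, this follows from (3.1). Where $\gamma e>1$, the number $e$ is large, and (3.1) and (2.2) give
$$(e-1)^2\|\mu\|^2=\|m-R\|^2\le CW(e/\gamma+De)\le CWe^2/D .$$
Therefore $\|y-y_t\|=O(\varrho+\sqrt{W/D})=O(\mathcal R)$.

The formula for $Az-b$ follows from (3.9). Finally,
$$-\langle\lambda^*,Az-b\rangle\le f(z)-f(x^*)\le B/\kappa+\langle\tilde g,z-x^*\rangle=-\langle\tilde\lambda,Az-b\rangle+o(\delta),$$
which gives the last assertion. ∎

**Remark 3.1.** The power coefficients admitted in [8, Remark 3.2] satisfy $p+q<1$ and $3q<1$. For these coefficients and any nonzero $\Gamma$ in (1.3), we have $\mathcal S=o(\epsilon\Gamma)$. Hence
$$\nabla f(z)+A^*\lambda=-\delta\big(x^*+o(1)\big).$$
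With the same $\beta,\epsilon$ and $\Gamma\equiv0$, Theorem 4.1 shows that this residual can decay arbitrarily slowly.

## 4. Worst-case examples

**Theorem 4.1.** *Assume (H).*

*(i) Suppose $\mathcal R\to0$, and let $\psi$ be any positive function tending to zero. There are a problem (1.1) in separable Hilbert spaces and a solution of (1.2) such that*
$$\limsup_{t\to\infty}\frac{\|\dot x\|}{\mathcal S}>0,\qquad
\limsup_{t\to\infty}\frac{\|y-y_t\|}{\mathcal R}>0,\qquad
\limsup_{t\to\infty}\frac{\|G\|}{\min\{\psi,\mathcal S/(\beta\Gamma)\}}>0 .$$
*For $\Gamma\equiv0$ the minimum means $\psi$.*

*(ii) Suppose $\mathcal R\not\to0$. There are such a problem and a solution for which $\lambda(t)$ has no strong limit.*

We first solve (2.1) with a prescribed force $g$. To recover $f$ from Lemma 2.4, we need positivity of
$$\mathcal B(\sigma,\tau)=\int_\tau^\sigma\langle g(u)-g(\tau),z'(u)\rangle\,du\qquad(\sigma\ne\tau).$$
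This quantity is additive over orthogonal components. One constrained scalar coordinate will make a positive contribution. That contribution compensates for a sequence of blocks, in each of which an oscillation builds up and then strikes a convex wall. Below, $J$ is the interval between $\tau$ and $\sigma$.

Let $\sigma_n\to\infty$. A subscript $n$ on a coefficient means its value at $\sigma_n$. Put $P=D+V^{1/2}e^{1/4}$ and $v=\min\{\sqrt W,\sqrt D\}$, and define
$$(\omega_n,T_n)=\begin{cases}(e_n,\ 1/e_n),&e_n\le1,\\ (\sqrt{e_n},\ 1/P_n),&e_n>1,\end{cases}\qquad I_n=[\sigma_n-3T_n,\sigma_n].$$
By (2.2), $P^2\le C(1+e)$. Checking the two cases gives
$$\begin{gathered}V_nP_nT_n\to0,\qquad v_n/\omega_n\to0,\qquad\omega_nT_n\ge c,\qquad P_nT_n\ge1,\\
P_n\min\{1,T_n\}\le C,\qquad P_n/T_n\le Ce_n,\qquad v_n^2\le Ce_nV_n^2T_n .\end{gathered}\tag{4.1}$$
For the last inequality with $e_n>1$, either $P_n\le2D_n$ and $e_nV_n^2T_n\asymp W_n$, or $V_n\omega_n>D_n^2$ and $e_nV_n^2T_n\ge D_n^3/2$. Within distance $O(T_n)$ of $\sigma_n$, each regular coefficient varies by a factor $1+O(V_nT_n)$.

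**Lemma 4.1.** *If $\sigma_n$ increases fast enough, then (2.1) with $A=1$ and $b=0$ has a scalar solution $(x_0,\lambda_0,g_0)$ on a half-line such that $(z_0,\lambda_0,g_0)\to(0,1,-1)$ and*
$$-z_0'\asymp V\delta,\qquad g_0'<0,\qquad|x_0'|+|x_0''|\le CV\delta P^2,\qquad\lambda_0'\asymp VP\ \text{ on each } I_n .$$
*Its contribution $\mathcal B_0(\sigma,\tau)$ is positive for $\sigma\ne\tau$, even if one endpoint is infinite, and*
$$\mathcal B_0(\sigma,\tau)\ge c\sum_n\delta_nV_n^2P_n\,|J\cap I_n|^2.\tag{4.2}$$

*Proof.* Take the intervals $[\sigma_n-4T_n,\sigma_n+T_n]$ at least one unit apart, with $\sum V_nP_nT_n<\infty$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-4,1]$, and equal to $1$ on $[-3,0]$. For a small $c_0>0$, define
$$\lambda_0(\infty)=1,\qquad\lambda_0'=-\delta'+c_0\sum_nV_nP_n\,\chi\Big(\frac{\sigma-\sigma_n}{T_n}\Big).$$
Choose solutions of $z_0+z_0'=Q:=\delta\lambda_0+\lambda_0'/\kappa$ and $x_0+\gamma x_0'=z_0$. Set
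$$g_0=-\lambda_0-\delta z_0-(x_0''+ax_0')/\kappa .$$
Then (2.1) holds.

By (4.1),
$$|(\lambda_0'/\kappa)'|\le(Cc_0+o(1))V\delta,\qquad\int_{\sigma-1}^\sigma\lambda_0'\le(Cc_0+o(1))V .$$
Also $-\delta'\lambda_0\asymp V\delta$. For small $c_0$, the formula
$$z_0'(\sigma)=\int^\sigma\exp(u-\sigma)\,Q'(u)\,du+O(\exp(-\sigma))$$
therefore gives $-z_0'\asymp V\delta$ for large $\sigma$. Since $Q\to0$, we have $z_0\to0$, and so $z_0=O(\delta)$.

Next, (4.1) gives $|Q'|+|Q''|\le CV\delta P^2$. The first three derivatives of $z_0$ are thus $O(V\delta P^2)$. The same holds for $x_0$ by induction on $i\le3$. Indeed, $\gamma(x_0^{(i)})'+(1+i\gamma')x_0^{(i)}$ equals $z_0^{(i)}$ plus bounded multiples of $x_0',\dots,x_0^{(i-1)}$.

Because $P^2/\kappa\to0$, we obtain $g_0\to-1$ and, eventually,
$$g_0'=-\lambda_0'+o(V\delta)\le-\lambda_0'/2 .$$
Finally, $\mathcal B_0$ is the integral of the positive function $g_0'(u_1)z_0'(u_2)$ over one of the two triangles into which the diagonal cuts $J\times J$. Restricting to the squares $(J\cap I_n)^2$ gives (4.2). ∎

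Regard $\mathcal Z=L^2((2,3);\mathbb C)$ as a real Hilbert space.

**Lemma 4.2.** *Let $\ell_n>0$ satisfy $\ell_n\ge\gamma_n$ and $(1+\omega_n)\ell_n\to0$. Put*
$$A_n=\min\Big\{1,\frac{\sqrt{1+e_n\ell_n}}{\kappa_n\ell_n}\Big\}.$$
*For large $n$, equation (2.1) on $\mathcal Z\times\mathbb R$, with constraint operator $(x,h)\mapsto A_nh$ and $b=0$, has a solution $(x_n,\lambda_n,g_n)$ that vanishes before $I_n$ and has the following properties.*

*(i) The force $g_n$ is continuous, $\|z_n\|\le C/\omega_n$ and $\|g_n\|\le C/(\kappa_n\ell_n)$. As $\sigma\to\infty$, $z_n$ tends to a feasible point and $g_n\to(0,-A_n\lambda_n^\dagger)$, where $|\lambda_n^\dagger|\le C/\omega_n$.*

*(ii) $\mathcal B_n(\sigma,\tau)\ge-C\dfrac{P_n}{\kappa_nT_n}|J\cap I_n|^2$.*

*(iii) We have $\|x_n'(\sigma_n)\|\ge c$ and $\lambda_n(\sigma_n)=0$. On $[\sigma_n,\sigma_n+\ell_n]$,*
$$\max\|x_n''+ax_n'\|\ge\frac c{\ell_n},\qquad\text{and, if } A_n<1,\qquad\max|\lambda_n|\ge\frac c{\sqrt{1+e_n\ell_n}} .$$

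*The constants do not depend on $n$.*

*Proof.* Shift time so that $\sigma_n=0$, and drop the index from $\omega_n,T_n,P_n,\ell_n$. Here $o(1)$ refers to $n\to\infty$.

*Step 1: an oscillation that needs little forcing.* Define $\Phi(u)\in\mathcal Z$ by $\Phi(u)(\xi)=\exp(i\xi u)$. Then $\langle\Phi(u_1),\Phi(u_2)\rangle=\varphi(u_1-u_2)$, where
$$\varphi(u)=\int_2^3\cos(\xi u)\,d\xi .$$
We have $\varphi(0)=1$, $\varphi'<0$ on $(0,1]$, and $\sup_{u\ge1}|\varphi(u)|<1$. Also
$$\|\Phi(u_1)-\Phi(u_2)\|\ge c\min\{1,|u_1-u_2|\}.\tag{4.3}$$

Let $\Lambda$ be multiplication by $(\xi^2-1)e_n$, so that $3e_n\le\Lambda\le8e_n$. Put $K=e+(\kappa/\kappa_n)\Lambda$. Fix a smooth nondecreasing $\rho$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For $\sigma\le0$ define
$$X=\omega^{-1}\rho(\sigma/T)\,\Phi(\omega\sigma),\qquad Z=X+\gamma X',\qquad\pi^\circ=-\frac{\kappa_n}\kappa\,(X''+aX'+KZ).$$
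Then $\|X^{(i)}\|\le C\omega^{i-1}$ for $i\le3$. We claim that
$$\|\pi^\circ\|\le CP,\qquad\|(\pi^\circ)'\|\le CP\omega.\tag{4.4}$$
If $e_n\le1$, each term of $\pi^\circ$ is $O(1)$. If $e_n>1$, then $X''+\xi^2\omega^2X=O(1/T)$ and the damping terms are $O(D_n)$. The variation of $K$ contributes $O(V_nT\omega)=O(P)$. In both cases, differentiation multiplies these bounds by at most $C(\omega+1/T)\le C\omega$. This proves (4.4).

*Step 2: freezing the force.* For a small $\vartheta\in(0,\frac12)$, let $\pi(\sigma)=\pi^\circ(\min\{\sigma,-\vartheta T\})$. Let $\hat x$ solve
$$\hat x''+a\hat x'+K\hat z+(\kappa/\kappa_n)\pi=0,\qquad\hat z=\hat x+\gamma\hat x',$$
with $\hat x=X$ up to time $-\vartheta T$. On $[-\vartheta T,0]$, the difference $\Xi=\hat x-X$ solves the same linear equation with zero initial data and a force of norm at most $CP\min\{1,\omega\vartheta T\}$.

If $e_n>1$, the estimate for the energy $\|\Xi'\|^2+\langle K\Xi,\Xi\rangle$ gives $\|\Xi'\|+\omega\|\Xi\|\le C\vartheta$. If $e_n\le1$, the damping gives
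$$\sup\|\Xi'\|\le C\vartheta+Ce_n\vartheta T\sup\|\Xi'\| .$$
Since $e_nT=1$, the same conclusion holds for small $\vartheta$. In both cases $\gamma\|\Xi''\|\le C\gamma(1+\omega)=o(1)$. Consequently, for $\sigma\le0$,
$$\|\hat x'-X'\|+\|\hat z'-X'\|+\omega\|\hat z-X\|\le C\vartheta+o(1).\tag{4.5}$$

Choose $u_0\in(0,1)$ with $\varphi(u_0)>\sup_{u\ge1}|\varphi(u)|$, and put $\mathbf n=\Phi(u_0)$. The properties of $\varphi$ give
$$\langle\mathbf n,X(0)-X(\sigma)\rangle\ge c\min\{|\sigma|,1/\omega\}\qquad(\sigma\le0).$$
Fix $\vartheta$ small, independently of $n$, and let $L=\langle\mathbf n,\hat z(0)\rangle$. By (4.3) and (4.5),
$$\langle\mathbf n,\hat z(\sigma)\rangle\le L\ \ (\sigma\le0),\qquad L\ge c/\omega,\qquad\langle\mathbf n,\hat x'(0)\rangle\ge c,\tag{4.6}$$
$$\omega\|\hat z(\sigma)-\hat z(\tau)\|\ge c\min\{1,\omega|J|\}\qquad(J\subset[-T,0]).\tag{4.7}$$

*Step 3: the wall, and proof of (i).* Let $\Upsilon(0)=0$ and $\Upsilon'(u)=\min\{u_+,1\}$. Define the convex function
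$$\Psi(x,h)=\tfrac12\langle\Lambda x,x\rangle+\Upsilon\Big(\frac{\langle\mathbf n,x\rangle+h-L}{\ell}\Big).$$
Write $x_n=(x,h)$ and $z_n=(z,z_h)$. Solve (2.1), with zero data before $I_n$, for
$$g_n=\kappa_n^{-1}\big(\nabla\Psi(z_n)+(\pi,0)\big).$$
Since $\nabla\Psi$ is Lipschitz, the solution is unique and global. By (4.6), $x=\hat x$ and $h=\lambda_n=0$ for $\sigma\le0$.

For $\sigma\ge0$ the force is the gradient of the fixed convex function $(\Psi+\langle\pi(0),x\rangle)/\kappa_n$. This function has a unique minimizer $(x^\dagger,0)$ subject to $h=0$. The wall term is minimal at the origin, so the optimality conditions give
$$\|x^\dagger\|\le\frac{\|\pi(0)\|}{3e_n}\le\frac{CP}{e_n}\le\frac C\omega,\qquad|\lambda_n^\dagger|\le\frac{CP}{\kappa_nA_n}=o(P),$$
where $\lambda_n^\dagger$ is the multiplier.

If $\lambda_n^\dagger\ne0$, the wall is active and $\|x^\dagger\|\ge L\ge c/\omega$. When $e_n>1$, this forces $\omega\le CP=C(1+o(\omega))$. Hence $\omega$ and $P$ are bounded, as they also are when $e_n\le1$. In all cases, therefore, $|\lambda_n^\dagger|\le C/\omega$.

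For this saddle point, the energy of Lemma 2.2 satisfies
$$E(0)\le C\big(1+(1+e_n)/\omega^2+P/\omega\big)\le C(1+e_n)/\omega^2 .$$
Thus $\|z_n\|\le C/\omega$ at all times. It follows that $\kappa_n\|g_n\|\le C(e_n/\omega+P+1/\ell)\le C/\ell$. Theorem 3.2 gives $z_n\to(x^\dagger,0)$, which completes (i).

*Step 4: proof of (ii).* By convexity of $\Upsilon$,
$$\kappa_n\mathcal B_n\ge\tfrac32e_n\|z(\sigma)-z(\tau)\|^2+\Pi,$$
where
$$\Pi=\int_\tau^\sigma\langle\pi(u)-\pi(\tau),z'(u)\rangle\,du=\int_\tau^\sigma\langle\pi'(u),z(\sigma)-z(u)\rangle\,du .$$
If $J$ misses $[-2T,-\vartheta T]$, then $\Pi=0$. If $J$ meets this interval and $J\not\subset I_n$, then $|J\cap I_n|\ge\vartheta T$. In that case (4.4) and (i) give $|\Pi|\le CPT$, which suffices.

It remains to treat $J\sub I_n$. We claim that for $u\in J$,
$$\min\{1,\omega|J|\}\,\|z'(u)\|\le C\big(\omega\|z(\sigma)-z(\tau)\|+|J|/T\big).\tag{4.8}$$
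Since $\|z'\|\le C$ on $I_n$, this is clear if $|J|\ge T/2$. It follows from (4.7) if $J\subset[-T,0]$.

In the remaining case $z=Z$ on $J$. Write $Z(u)=\omega^{-1}\zeta(u)\Phi(\omega u)$, where
$$\zeta(u)=\rho(u/T)(1+i\gamma\omega\xi)+\gamma\rho'(u/T)/T .$$
Uniformly in $\xi$, we have $|\zeta'|\le C/T$ and $|\zeta|\asymp\operatorname{Re}\zeta$. The real part does not depend on $\xi$. Hence
$$\|z'(u)\|\le C\Big(\operatorname{Re}\zeta(\tau)+\frac{|J|}T+\frac1{\omega T}\Big),$$
$$\omega\|z(\sigma)-z(\tau)\|\ge c\operatorname{Re}\zeta(\tau)\min\{1,\omega|J|\}-C|J|/T .$$
These two inequalities prove (4.8).

By (4.4), $\|\pi(u)-\pi(\tau)\|\le CP\min\{1,\omega|J|\}$. Combining this with (4.8) and Young's inequality gives
$$|\Pi|\le e_n\|z(\sigma)-z(\tau)\|^2+C\Big(\frac{P^2\omega^2}{e_n}+\frac PT\Big)|J|^2 .$$
In both cases of the definition of $(\omega,T)$, we have $P\omega^2/e_n\le C/T$. This proves (ii).

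*Step 5: proof of (iii).* The statements at time $0$ follow from (4.6) and Step 3. For $\sigma=\ell u$ with $0\le u\le1$, put
$$\Theta=\frac{\langle\mathbf n,z\rangle+z_h-L}\ell,\qquad N=\Upsilon'(\Theta),\qquad M(u)=\max_{[0,u]}N\le1,\qquad\hat\lambda=\kappa_nA_n\ell\,\lambda_n .$$
Let $\iota=1/(1+e_n\ell)$ and $\varsigma=\iota(\kappa_nA_n\ell)^2\le1$. Primes still denote $\sigma$-derivatives. Using (i), equation (2.1) becomes
$$\ell(x''+ax')=-N\mathbf n+o(1),\tag{4.9}$$
$$\ell(h''+ah'+ez_h)=-\frac\kappa{\kappa_n}(N+\hat\lambda),\tag{4.10}$$
$$\iota\,\frac{d\hat\lambda}{du}+(1-\iota)\frac e{e_n}\hat\lambda=\varsigma\,\frac\kappa{\kappa_n}(z_h+z_h').\tag{4.11}$$
The functions $h,h',\hat\lambda$ vanish at $u=0$. Moreover, $\gamma\le2\ell$, $e\ell^2\to0$ and $|z_h|\le C\ell\max_{[0,u]}|h'|$.

Substitute $z_h'=(1+\gamma')h'+\gamma h''$ and (4.10) into (4.11). The resulting multiple of $\hat\lambda$ adds to the damping. Since one of $\iota$ and $1-\iota$ is at least $\frac12$,
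$$|\hat\lambda(u)|\le C\Big(M(u)+\max_{[0,u]}|h'|\Big).$$
Equation (4.10) and Gronwall's lemma now give $|h'|+|\hat\lambda|+|z_h'|\le CM$. Together with (4.9), this yields
$$\frac{d\Theta}{du}=\langle\mathbf n,x'(0)\rangle+O(M)+o(1),\qquad\Theta(0)=0 .$$
The right side is bounded, so $M(u)\le Cu$. By (4.6), there is then a fixed $u_1>0$ such that $N(u)\ge cu$ on $[0,u_1]$. Equation (4.9) gives the first lower bound in (iii).

Suppose $A_n<1$, so that $\varsigma=1$. Let $M_1=\max_{[0,u_1]}|\hat\lambda|$. Integrating (4.11) once and (4.10) twice gives, at $u=u_1$,
$$|z_h|/\ell\le CM_1+o(1),\qquad z_h/\ell\le-cu_1^3+CM_1+o(1).$$
Thus $M_1\ge c$. As $\hat\lambda=\sqrt{1+e_n\ell}\,\lambda_n$, the proof is complete. ∎

*Proof of Theorem 4.1.*

*Step 1: assembling a problem.* Suppose $\ell_n$ satisfies the hypotheses of Lemma 4.2 and $v_n/(\kappa_n\ell_n)\to0$. Pass to a subsequence to which Lemma 4.1 applies and along which
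$$\sum_n\Big(\frac{v_n}{\omega_n}+\frac{v_n}{\kappa_n\ell_n}\Big)<\infty .$$
Discard finitely many indices, so that all $I_n$ lie in the half-line $[\sigma_0,\infty)$ of that lemma.

For small $\varepsilon>0$, form the orthogonal sum of $(x_0,\lambda_0,g_0)$ and the triples $\varepsilon v_n(x_n,\lambda_n,g_n)$. It solves (2.1) with a block-diagonal operator $A$ of norm one and $b=0$. Only finitely many blocks are nonzero on any bounded time interval.

By Lemma 4.2(ii) and (4.1), the $n$th scaled block contributes at least
$$-C\varepsilon^2\delta_nV_n^2P_n|J\cap I_n|^2$$
to $\mathcal B$. By (4.2), we can fix $\varepsilon$ so that $\mathcal B\ge\frac12\mathcal B_0$.

Lemma 4.2(i) shows that $z$ and $g$ extend continuously to $[\sigma_0,\infty]$. Let $\phi(\sigma)=\int_{\sigma_0}^\sigma\langle g,z'\rangle$. Since $\mathcal B\ge0$,
$$\langle g(\tau),z(\sigma)-z(\tau)\rangle\le\phi(\sigma)-\phi(\tau)\le\langle g(\sigma),z(\sigma)-z(\tau)\rangle,$$
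so $\phi$ also extends continuously. The inequality $\mathcal B\ge\frac12\mathcal B_0>0$ then holds for all distinct $\sigma,\tau\in[\sigma_0,\infty]$.

The map $z$ is injective because $z_0$ is strictly decreasing, and its image is compact. Lemma 2.4 provides a convex $C^1$ function $f$ with $\nabla f(z(\sigma))=g(\sigma)$ on $[\sigma_0,\infty]$. Our trajectory therefore solves (1.2) for this $f$. By Lemma 4.2(i), the point $z(\infty)$ and the square-summable multiplier $\big(1,(\varepsilon v_n\lambda_n^\dagger)_n\big)$ form a saddle point.

*Step 2: velocity and stationarity.* Assume $\mathcal R\to0$, so that eventually $v=\sqrt W$. Enlarging $\psi$ only strengthens the claim. We may thus assume that $\psi$ is nonincreasing and $\psi^2\ge(1+e)/\kappa$. Choose
$$\ell_n=\gamma_n+\frac{v_n}{\kappa_n\psi_n}.$$
The requirements of Step 1 hold, since $v_n$ and $1+\omega_n$ are $O(\sqrt{1+e_n})$. Lemma 4.2(iii) gives $\|x'(\sigma_n)\|\ge c\sqrt{W_n}$. It also gives, somewhere in $[\sigma_n,\sigma_n+\ell_n]$,
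$$\|G\|\ge\frac{cv_n}{\kappa_n\ell_n}\ge c\min\Big\{\psi_n,\frac{\sqrt{W_n}}{\gamma_n\kappa_n}\Big\}.$$
These are the first and third assertions of (i).

*Step 3: the multiplier when $e_n>1$.* Choose instead
$$\ell_n=\gamma_n+\big(\kappa_n(1+e_n)\big)^{-1/2}.$$
Then $1+e_n\ell_n\asymp D_n$, $(1+\omega_n)\ell_n\to0$ and $\kappa_n\ell_n\to\infty$. Furthermore,
$$\frac{v_n^2}{(\kappa_n\ell_n)^2}\le\frac{1+\delta_n\kappa_n\ell_n}{(\kappa_n\ell_n)^2}\to0 .$$
So Step 1 applies, and $A_n<1$ for large $n$. During $[\sigma_n,\sigma_n+\ell_n]$, the multiplier moves by at least
$$cv_n/\sqrt{D_n}\asymp\min\{\mathcal R_n,1\}.$$

If $\mathcal R\not\to0$, choose the times so that $\inf\mathcal R_n>0$. Then $e_n\to\infty$, and $\lambda$ is not Cauchy at infinity. This proves (ii).

If $\mathcal R\to0$, Lemma 2.1 shows that $y_t$ moves by only $O(V_n\ell_n)=o(\mathcal R_n)$ on the same interval. This proves the second assertion of (i), provided $e>1$ at arbitrarily large times.

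*Step 4: tracking when eventually $e\le1$.* Use only the scalar coordinate in Step 1. On $I_n$, Lemma 4.1 and (2.3) give
$$\lambda_0'\asymp V,\qquad-m=\lambda_0'-\kappa z_0'\asymp V,\qquad|F|+|z_0'|\le CV\delta .$$
Thus, for $\tau<\sigma$ in $I_n$,
$$\langle(F,m)(\sigma),Y(\sigma)-Y(\tau)\rangle\le-cV_n^2|J| .$$

Let $\bar y$ be the regularized saddle point at time $\tau$. The operator $\mathcal M(x,\lambda)=(\nabla f(x)+A^*\lambda,\ b-Ax)$ is monotone. It satisfies $\mathcal M(\bar y)=-\delta(\tau)\bar y$ and $\kappa(\mathcal M(Y)+\delta Y)=(F,m)$. Hence
$$\langle(F,m)(\sigma),Y(\sigma)-\bar y\rangle\ge e\|Y(\sigma)-\bar y\|^2-CeV_n|J|\,\|Y(\sigma)-\bar y\|\ge-Ce_nV_n^2|J|^2 .$$
Subtracting the two inequalities gives
$$CV_n\|Y(\tau)-\bar y\|\ge cV_n^2|J|-Ce_nV_n^2|J|^2 .$$
Take $|J|$ to be a small fixed multiple of $1/e_n$. Then $\|Y(\tau)-\bar y\|\ge cV_n/e_n\asymp\mathcal R_n$. Since $|x_0-z_0|=o(V)$, the second assertion of (i) follows in this case too.

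Finally, the direct sum of the problem from Step 2 and the problem from Step 3 or Step 4 satisfies all three assertions of (i). ∎

**Remark 4.1.** Since $D\ge2\sqrt{t^q\epsilon\Gamma}$, the condition $\Gamma/t^{3q-2}\to\infty$ guarantees $\mathcal R\to0$ under (H). Constant Hessian damping therefore suffices for $q<2/3$. For $q\ge2/3$ it fails at $\epsilon=t^{-q}$, which lies in the window of Section 1.2(c).

**Remark 4.2.** For (1.3) with $r_0>0$, a counterexample to convergence requires an operator $A$ with non-closed range. Indeed, Theorem 3.2 then gives $G\to0$ and $z\to x^*$, so $A^*\lambda\to A^*\lambda^*$. The component of $\lambda$ in $\ker A^*$ decays like $\exp(-\int t^q\epsilon)$, and $\lambda^*\perp\ker A^*$. If $A$ has closed range, these facts imply $\lambda\to\lambda^*$.

## 5. Conclusion

Under (H), and in the range where all trajectories converge, implicit Hessian damping has two distinct effects on (1.2). It bounds the regularized stationarity residual by $O(\mathcal S/(\beta\Gamma))$, whereas the system without it has no rate valid for all convex $C^1$ objectives. It improves the worst-case orders of the velocity and the tracking error only when $t^q\epsilon\Gamma$ is unbounded. The same quantity enters the exact criterion $\mathcal R\to0$ for strong convergence. The exact rates in a fixed finite dimension are not determined here.

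## References

1. C. D. Alecsa, S. C. László, T. Pinţa, An extension of the second order dynamical system that models Nesterov's convex gradient method, *Appl. Math. Optim.* 84 (2021), 1687–1716.
2. D. Azagra, C. Mudarra, Convex $C^1$ extensions of 1-jets from compact subsets of Hilbert spaces, *C. R. Math.* 358 (2020), 551–556.
3. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
4. B. Goujaud, A. Taylor, A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.
5. X. He, R. Hu, Y.-P. Fang, "Second-order primal" + "first-order dual" dynamical systems with time scaling for linear equality constrained convex optimization problems, arXiv:2103.12931.
6. H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133.
7. H.-L. Li, Y.-B. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144.
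8. Y.-X. Ma, H.-L. Li, Y.-B. Xiao, Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping, arXiv:2611.01538.
9. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
10. X. Sun, Z. Gao, L. He, K. L. Teo, Inertial primal-dual dynamics methods featuring implicit Hessian-driven damping for convex optimization problems in continuous and discrete time, arXiv:2608.25519.
11. X. Sun, F. Guo, L. He, X. Guo, Primal-dual dynamics featuring Hessian-driven damping and variable mass for convex optimization problems, arXiv:2603.29124.
12. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017), 307–345.
13. G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM J. Control* 6 (1968), 89–108.
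14. T.-T. Zhu, R. Hu, Y.-P. Fang, Strong asymptotic convergence of a slowly damped inertial primal-dual dynamical system controlled by a Tikhonov regularization term, arXiv:2406.08836.
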